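# The Price of Cycles: Exact Penalties for Learning DAGs via M-matrices and a Determinant–Permanent Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning directed acyclic graphs (DAGs) evaluate likelihood scores on graphs with cycles. On such graphs the product of the conditional densities need not integrate to one, and its excess mass can make a wrong graph outscore the truth. We show that the log-determinant acyclicity function of DAGMA is the sharp bound on this effect. Let $C$ be the matrix of worst-case influences between the variables. If $I-C$ is a nonsingular M-matrix, then the total mass $Z$ satisfies
$$\det(I-C)\le Z\le 1/\det(I-C).$$
This holds for any mixture of finite variables with arbitrary tables, Poisson variables with Lipschitz means, and real variables with smooth Lipschitz equations that are invertible in their noise. For finite variables we prove the stronger bound $Z\le \operatorname{per}(I+C)$, which is attained by binary models.

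It follows that $-\log\det(I-C)$ is the smallest monotone function of $C$ that prevents all such models from outscoring the true distribution. It is also an exact penalty: in a well-specified model of these types, the population minimizers are precisely the DAG models that generate the data, for every central path coefficient below one and in every dimension. For positive discrete networks of bounded in-degree satisfying restricted strong faithfulness, the sparsest near-minimizer of the empirical objective is a DAG in the true Markov equivalence class with high probability, using a number of samples nearly linear in the dimension. These results concern the objective; we do not show that a gradient method minimizes it.

## 1 Introduction

A structural equation model (SEM) assigns to each variable a conditional distribution given the others. When its graph is a DAG, the product of these conditionals is a probability density. Likelihood-based structure learning rests on this fact, because no density has a better expected log-likelihood than the true one.

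The continuous framework of Zheng et al. (2018) searches over all directed graphs and penalizes cycles. For a weighted adjacency matrix $W\in\mathbb R^{d\times d}$, the first penalties were $\operatorname{Tr}e^{W\circ W}-d$ and $\operatorname{Tr}(I+W\circ W/d)^d-d$ (Yu et al., 2019). Bello et al. (2022) proposed $-\log\det(I-W\circ W)$, on the domain where $I-W\circ W$ is an M-matrix. Their method, DAGMA, adds this function to $\mu$ times the score and follows the solutions as $\mu\to0$. They argued that the log-determinant is preferable because it does not discount long cycles, and they identified guarantees on the learned structure as a missing piece.

For every $\mu>0$, the score is evaluated on products of conditionals that may not be densities. This raises two questions. *How much likelihood can a model gain from its cycles alone? Which acyclicity function charges that amount?* We show that the answer to both is the log-determinant, once $W\circ W$ is replaced by the matrix of unsquared, worst-case influences.

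**Contributions.** Our models may mix finite, Poisson and real variables, under the regularity conditions of Section 2.

1. We prove that $|\log Z|\le-\log\det(I-C)$ on the whole M-matrix domain (Theorem 1). The main step is the inequality $\det(I-C)\le Z\le\operatorname{per}(I+C)$ for arbitrary conditional probability tables (Theorem 2).
2. We prove that no smaller monotone function of $C$ bounds $\log Z$, and that no finite one does so outside the M-matrix domain. Even for binary data, a trace series with nonnegative coefficients must give cycles of length $k$ a coefficient of at least $1/k$, as the log-determinant does (Theorem 3).
3. For well-specified likelihood scores, we show that the set of population minimizers is the same for all $\mu\in(0,1)$. It consists of the DAG models that generate the data (Theorem 4).
4. For positive discrete networks of bounded in-degree satisfying restricted strong faithfulness, we prove exact recovery of the Markov equivalence class from $\tilde O(d)$ samples. The estimator uses $\mu=1/2$ and is not constrained to be acyclic (Theorem 5 and Corollary 1).

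### 1.1 Related work

Wei et al. (2020) and Ng et al. (2022) showed that constraints built from $W\circ W$ are degenerate, so that their penalty coefficients generally have to diverge. The closest result to Theorem 4 is due to Rey et al. (2026). For linear SEMs with nonnegative weights and unit noise variances, they use $-\log\det(I-W)$ and prove that the true DAG uniquely minimizes a population augmented Lagrangian once the multiplier is at least one. Deng et al. (2026) give finite-sample guarantees for generalized linear DAGs, for global minimizers under the exact acyclicity constraint. Deng et al. (2023) prove convergence of a homotopy method for two variables.

Cyclic collections of conditionals appear in dependency networks (Heckerman et al., 2000), and Schmidt and Murphy (2009) study globally normalized cyclic models. In econometrics, the failure of the product to sum to one is part of the coherency problem (Tamer, 2003). For deterministic Boolean networks, $Z$ is the number of fixed points, which has been bounded using feedback vertex sets and disjoint cycles (see Aracena et al., 2017). Those bounds do not use edge strengths. For binary variables, $C$ is the interdependence matrix of Dobrushin (1968). We are not aware of an earlier form of Theorem 2.

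Our proofs borrow several ideas. McKelvey and McLennan (1997) used root counts of polynomial systems to bound the number of mixed Nash equilibria. Reading a determinant as the covolume of a lattice of relaxation moves is familiar from sandpiles (Dhar, 1990). The sample analysis uses coding arguments of Shtarkov (1987) and Barron and Cover (1991).

**Remark 1.** When all variables are real, a cyclic SEM has a Jacobian correction (Mooij et al., 2011), whose linear case is the log-determinant in GOLEM (Ng et al., 2020). That case of Theorem 1 is a change of variables followed by a classical determinant comparison (Ostrowski, 1937). The new content lies in the discrete and mixed cases, where this change of variables is not available.

## 2 Notation and background

**Notation.** We write $[d]=\{1,\dots,d\}$ with $d\ge2$. The symbols $\rho$, $\operatorname{per}$ and $\mathrm{TV}$ denote the spectral radius, the permanent and the total variation distance. Matrix inequalities are entrywise, and entry $(i,j)$ refers to the edge $i\to j$. For $C\ge0$, the matrix $I-C$ is a nonsingular M-matrix exactly when $\rho(C)<1$. In that case we set
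$$h(C)=-\log\det(I-C)=\sum_{k\ge1}\frac{\operatorname{Tr}C^k}{k},\tag{1}$$
and otherwise $h(C)=+\infty$. The function $h$ is nondecreasing in each entry and vanishes exactly on DAGs. The DAGMA function with $s=1$ is $h(W\circ W)$.

A *system* $q=(q_1,\dots,q_d)$ specifies a conditional density $q_j(x_j\mid x_{-j})$ for each node. We do not assume that these are the conditionals of a joint law. Each node has one of three types, with an associated measure $D_j(x,x')$ of how much its mechanism changes between inputs $x$ and $x'$.

- **Finite.** The variable takes $r_j\ge2$ values and $q_j$ is arbitrary. We set $D_j(x,x')=(r_j-1)\,\mathrm{TV}\big(q_j(\cdot\mid x_{-j}),q_j(\cdot\mid x'_{-j})\big)$.
- **Poisson.** The law $q_j$ is Poisson with mean $f_j(x_{-j})\ge0$. We set $D_j(x,x')=|f_j(x_{-j})-f_j(x'_{-j})|$.
- **Real.** The law $q_j$ is that of $f_j(x_{-j},U_j)$, where the noise $U_j$ has any density $\nu_j$ on $\mathbb R$. The function $f_j$ is continuously differentiable in its real arguments, $\partial_uf_j>0$, and $f_j(x_{-j},\cdot)$ maps onto $\mathbb R$. We set $D_j(x,x')=\sup_u|f_j(x_{-j},u)-f_j(x'_{-j},u)|$.

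Let $\operatorname{dist}(x_i,x_i')$ be $\mathbf 1\{x_i\ne x_i'\}$ for finite nodes and $|x_i-x_i'|$ for the others.

**Definition 1 (Influence matrix).** The entry $C_{ij}(q)$ is the supremum of $D_j(x,x')/\operatorname{dist}(x_i,x_i')$ over pairs $x,x'$ that differ only in coordinate $i$. We assume that all entries are finite. The graph $G(q)$ is the support of $C(q)$.

For example, a linear SEM has $C=|W|$, and an additive noise model has $C_{ij}=\|\partial_if_j\|_{L^\infty}$.

Define the product of the conditionals and its mass by
$$w_q(x)=\prod_{j}q_j(x_j\mid x_{-j}),\qquad Z(q)=\int w_q(x)\,dx,$$
where the integral is a sum over discrete coordinates. If $0<Z(q)<\infty$, let $P_q$ be the law with density $w_q/Z(q)$.

Suppose the data have law $P$ and density $p$. The population negative log-likelihood of $q$, measured relative to that of $p$, is
$$\mathcal E(q)=\mathbb E_P\log\frac{p(X)}{w_q(X)}=\mathrm{KL}(P\,\|\,P_q)-\log Z(q).\tag{2}$$
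If $G(q)$ is a DAG, then $Z(q)=1$ and $\mathcal E(q)\ge0$. In general, $\log Z(q)$ is the advantage that $q$ obtains from its cycles.

## 3 A probabilistic characterization of the log-determinant on M-matrices

Consider first two binary variables with $q_1(1\mid x_2)=a_0+ax_2$ and $q_2(1\mid x_1)=b_0+bx_1$. Summing four terms gives $Z=1+ab$, while $\det(I-C)=1-|ab|$. With more variables, cycles overlap and the tables can contain interactions of every order. The pairwise matrix $C$ nevertheless controls the mass.

**Theorem 1 (The price of cycles).** *For every system with $\rho(C(q))<1$,*
$$|\log Z(q)|\le h(C(q)).$$

We derive this from a sharper statement for finite variables. For that derivation we also allow *self-loops*: the probability vector $q_j(\cdot\mid x)$ may depend on $x_j$. Then $w_q(x)=\prod_jq_j(x_j\mid x)$, and Definition 1 also applies to $C_{jj}$.

**Theorem 2 (Determinant–permanent inequality).** *Let all nodes be finite, with self-loops allowed, and let $C=C(q)$.*

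*(i) $Z(q)\le\operatorname{per}(I+C)$, with no condition on $C$.*

*(ii) If $\rho(C)<1$, then*
$$\det(I-C)\le Z(q)\le\operatorname{per}(I+C)\le\frac1{\det(I-C)}.$$

For the upper bound, we build $d$ complex polynomials with a common zero at every configuration $x$. Its multiplicity is asymptotically proportional to $w_q(x)$. The required degrees are proportional to the influences, so Bézout's theorem produces the permanent. For the lower bound, we attach a box of volume $w_q(x)$ to each $x$. We show that the translates of these boxes by a lattice of covolume $\det(I-C)$ cover $\mathbb R^d$. All proofs are in Appendix A.

### 3.1 Two interpretations of $h$

**Remark 2 (A coding viewpoint).** The function $e^{-h(C(q))}w_q$ has mass at most one. Moreover, wherever $w_q>0$, the loss $-\log w_q(x)+h(C(q))$ exceeds the log-loss of the normalized law $P_q$ by an amount in $[0,2h(C(q))]$. This holds at every point of the M-matrix domain, so it applies to intermediate iterates and local minima as well.

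**Remark 3 (A fixed-point viewpoint).** For a discrete SEM with independent noises, $w_q(x)$ is the probability that $x$ solves all $d$ equations. Theorem 2 therefore bounds the expected number of solutions. At a DAG both bounds equal one.

### 3.2 Why the log-determinant cannot be improved

Call a penalty $\Phi$ with values in $[0,\infty]$ *proper* for a class of systems if $\log Z(q)\le\Phi(C(q))$ throughout the class. By (2), a proper penalty prevents any system in the class from outscoring the true law. If the inequality fails at a system $q$ of finite mass, then for data from $P_q$ the penalized score of $q$ is strictly better than that of every DAG model.

**Theorem 3 (Optimality).** *Let $C$ range over nonnegative $d\times d$ matrices with zero diagonal.*

*(i) If $\rho(C)<1$, some linear Gaussian system has influence matrix $C$ and $\log Z=h(C)$. Every entrywise nondecreasing penalty that is proper for linear Gaussian systems satisfies $\Phi\ge h$. In particular, it is infinite when $\rho(C)\ge1$.*

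*(ii) If the column sums of $C$ are at most one, some binary system has influence matrix $C$ and $Z=\operatorname{per}(I+C)$. If $C$ is also supported on a single cycle, another has $Z=\det(I-C)$.*

*(iii) Let $\Phi(C)=\sum_{k\ge1}c_k\operatorname{Tr}C^k$, where $c_k\ge0$ and $\sum_kc_kt^k$ has a positive radius of convergence. If $\Phi$ is proper for binary systems on $d$ nodes, then $c_k\ge1/k$ for $2\le k\le d$. The penalty $C\mapsto\Phi(C\circ C)$ is never proper for these systems.*

**Argument (i). The function and its domain are forced.** By Theorems 1 and 3(i), $h$ is the smallest monotone penalty that is proper for all our systems. The M-matrix domain is the largest set on which such a penalty can be finite.

**Argument (ii). Long cycles must not be discounted.** The penalty $\lambda(\operatorname{Tr}e^C-d)$ can be proper only if $\lambda\ge(d-1)!$. For $\lambda(\operatorname{Tr}(I+C/d)^d-d)$, one needs $\lambda\ge d^{d-1}$. For $\lambda h$, the value $\lambda=1$ suffices. This gives a statistical counterpart to the numerical argument of Bello et al. (2022).

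**Argument (iii). Influences must not be squared.** A weak cycle gains likelihood in proportion to the product of its influences. A penalty on squared influences charges only in proportion to the square of that product.

## 4 Optimization

Let $\{q_\theta:\theta\in\Theta\}$ be any family of systems, possibly nonparametric. Since exact influences may be expensive to compute, we allow any upper bound $A(\theta)\ge C(q_\theta)$. The population central path problem is
$$\min_\theta\;F_\mu(\theta),\qquad F_\mu(\theta)=\mu\,\mathcal E(q_\theta)+h(A(\theta)),\tag{3}$$
where $F_\mu=+\infty$ when $\rho(A(\theta))\ge1$.

**Theorem 4 (Exact penalty).** *Let $0<\mu<1$. Whenever $\rho(A(\theta))<1$,*
$$(1-\mu)\,h(A(\theta))\;\le\;F_\mu(\theta)-\mu\,\mathrm{KL}(P\,\|\,P_{q_\theta})\;\le\;(1+\mu)\,h(A(\theta)).\tag{4}$$
*Suppose the model is well specified: $p=w_{q_{\theta^*}}$ for some $\theta^*$ such that $A(\theta^*)$ is a DAG. Then the minimizers of (3) are exactly the $\theta$ for which $A(\theta)$ is a DAG and $w_{q_\theta}=p$ almost everywhere.*

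*Both statements remain true with hidden variables, if $p$, $w_q$ and $P_q$ are replaced by their marginals on the observed variables.*

Thus, in a well-specified model, the central path of global minimizers has reached its limit as soon as $\mu<1$. If the DAG is identifiable within the family, the single problem (3) identifies it.

The range of $\mu$ cannot be enlarged. Take the family of all linear Gaussian systems with $A=C$, and let $P=P_q$ for a cyclic system $q$ from Theorem 3(i). This model is well specified, since every nondegenerate Gaussian law has a linear DAG representation. The objective at $q$ is $(1-\mu)h(C)$, so $q$ ties with that representation at $\mu=1$ and beats it for $\mu>1$.

### 4.1 Practical Considerations

1. For linear models with any noise densities, take $A=|W|$. The same choice works for Poisson nodes with a softplus link. For logistic nodes with $0/1$ inputs, take $A=|W|/4$.
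2. Suppose an additive noise mechanism is a neural network with smooth 1-Lipschitz activations. The product of its entrywise absolute weight matrices bounds its column of $C$. This is the path product of Lachapelle et al. (2020).
3. Writing $W=W^+-W^-$ and replacing $|W|$ by $W^++W^-$ makes the penalty smooth on its domain, subject to $W^\pm\ge0$. Computing $h(A)$ and its gradient $(I-A)^{-\top}$ takes $O(d^3)$ operations, as in DAGMA.

## 5 Guarantees on the learned structure

A long cycle can contribute an exponentially small amount to $h$. One might therefore expect that excluding it at a fixed $\mu$ requires exponentially many samples. For sparse discrete networks, we show that it does not.

Let every variable take $r$ values, and fix $k\ge1$ and $\beta\in(0,1/r]$. Let $\mathcal Q$ consist of all systems, cyclic or not, with in-degrees at most $k$ and all conditional probabilities at least $\beta$. We observe $n$ i.i.d. samples from $p=w_{q^*}$, where $q^*\in\mathcal Q$ and $G^*=G(q^*)$ is a DAG.

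We use a quantitative form of adjacency and orientation faithfulness (Ramsey et al., 2006; Uhler et al., 2013).

**Assumption 1 (Restricted strong faithfulness).** There is a $\gamma\in(0,1]$ such that the conditional mutual information satisfies $I(X_i;X_j\mid X_S)\ge\gamma$ whenever $S\subseteq[d]\setminus\{i,j\}$, $|S|\le k$, and one of the following holds in $G^*$:

- $i$ and $j$ are adjacent;
- $i$ and $j$ are nonadjacent, and $i\to c\leftarrow j$ for some $c\in S$;
- $i$ and $j$ are nonadjacent, and some common neighbor $c\notin S$ is not a collider between them.

Write $h(q)=h(C(q))$ and define
$$Q_n(q)=-\frac1n\sum_{t=1}^n\log w_q(x^{(t)}),\qquad J_n(q)=Q_n(q)+2h(q),$$
$$\tau=\frac{\beta\gamma}{10k},\qquad \Delta_n=\frac{d\,r^{k+2}\log(n+1)+d(k+2)\log d+\log(4/\delta)}{n}.$$
Up to scaling and a constant, $J_n$ is the empirical version of (3) at $\mu=1/2$. Let $G_\tau(q)$ be the graph of edges with $C_{ij}(q)>\tau$, and let $|G|$ denote the number of edges of $G$.

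**Theorem 5 (Recovery at a fixed penalty).** *Let $\delta\in(0,1)$. Suppose that Assumption 1 holds and $\Delta_n\le\tau^3/4$. With probability at least $1-\delta$, the following hold simultaneously for all $q\in\mathcal Q$.*

*(i) $J_n(q)\ge J_n(q^*)-\Delta_n$.*

*(ii) If $J_n(q)\le J_n(q^*)+\tau^3/4$, then every pair adjacent in $G^*$ is adjacent in $G_\tau(q)$. If also $|G_\tau(q)|\le|G^*|$, then $G_\tau(q)$ is a DAG that is Markov equivalent to $G^*$.*

The tolerance $\tau^3/4$ does not depend on $d$, and it does not matter how $q$ was found.

**Corollary 1.** *On the event of Theorem 5, both of the following graphs are DAGs that are Markov equivalent to $G^*$.*

*(i) $G(\hat q)$, where $\hat q$ has the fewest edges among all $q\in\mathcal Q$ with $J_n(q)\le\inf_{\mathcal Q}J_n+\Delta_n$.*

*(ii) $G_\tau(\hat q)$, where $\Delta_n<\kappa\le\tau^3/(4dk)$ and $\hat q$ minimizes over $\mathcal Q$ the objective*
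$$J_n(q)+\kappa\sum_{i,j}\min\{C_{ij}(q)/\tau,\,1\}.$$

For fixed $r,k,\beta,\gamma,\delta$, the first estimator needs $O(d\log d)$ samples and no thresholding. The second uses a continuous sparsity penalty, and its range of $\kappa$ is nonempty with $O(d^2\log d)$ samples.

The proof applies Theorem 1 to modifications of $q$. If $q$ omitted a real dependence, we could add it in a direction that closes little cycle weight. The resulting system would outscore the truth by more than sampling error allows. The next lemma shows that such a direction exists.

**Lemma 1.** *Let $C\ge0$ have zero diagonal and $\rho(C)<1$. For $i\ne j$, let $R_{ji}$ be the total weight of walks from $j$ to $i$ that never return to $j$.*

*(i) $R_{ij}R_{ji}\le e^{h(C)}-1$.*

*(ii) Let $C'$ be obtained by replacing column $j$ with a vector $b\ge0$ having $b_j=0$. If $t'=\sum_{i\ne j}R_{ji}b_i<1$, then $h(C')\le h(C)-\log(1-t')$.*

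## 6 Final Remarks

Our recovery guarantees concern global minimizers and points with nearly optimal value. The objectives remain nonconvex, and score-based learning is NP-hard in general even with unlimited data (Chickering et al., 2004). We report no experiments. We also do not claim that Theorem 5 is sample-optimal: under Assumption 1 with fixed parameters, separate conditional independence tests need only $O(\log d)$ samples.

Theorem 1 requires finite worst-case influences, which excludes log-linear Poisson models with unbounded inputs. Exactness in Theorem 4 requires a well-specified model, although (4) does not. Versions for average influences and for misspecified models remain open.

---

# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Theorem 2

Identify the values of node $j$ with $\mathcal X_j=\{0,\dots,r_j-1\}$, and put $\mathcal X=\prod_j\mathcal X_j$. Let $L_{ij}=C_{ij}/(r_j-1)$. Changing $x_i$ changes the probability of any event under $q_j(\cdot\mid x)$ by at most $L_{ij}$.

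**Item (i).** We use the multihomogeneous Bézout theorem in the following form (Morgan and Sommese, 1987). *If $\Psi_1,\dots,\Psi_d\in\mathbb C[z_1,\dots,z_d]$ and $\deg_{z_i}\Psi_j\le M_{ij}$, then they have at most $\operatorname{per}(M)$ common zeros at which their Jacobian is nonsingular.*

Fix a positive integer $N$ and define
$$m_j(x)=\lfloor Nq_j(x_j\mid x)\rfloor+1,\qquad K_{ij}=\lfloor NL_{ij}\rfloor+2\quad(i\ne j).$$
If $x$ and $x'$ differ only in a coordinate $i\ne j$, then
$$|m_j(x)-m_j(x')|<K_{ij}.\tag{5}$$
For $y\in\prod_{i\ne j}\mathcal X_i$, let $(y,a)$ be the configuration whose $j$-th coordinate is $a$ and whose other coordinates are $y$. Set
$$\Psi_j(z)=\sum_{y}\ \prod_{a\in\mathcal X_j}(z_j-a)^{m_j(y,a)}\ \prod_{i\ne j}\ \prod_{b\in\mathcal X_i\setminus\{y_i\}}(z_i-b)^{K_{ij}}.$$

*Local behavior.* Fix $x\in\mathcal X$. The summand indexed by $y$ vanishes at $x$ to total order
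$$m_j(y,x_j)+\sum_{i\ne j:\ y_i\ne x_i}K_{ij}.$$
By (5) and the triangle inequality, this exceeds $m_j(x)$ unless $y=x_{-j}$. Hence
$$\Psi_j(z)=c_{j,x}(z_j-x_j)^{m_j(x)}+O\big(\|z-x\|_\infty^{m_j(x)+1}\big),\qquad c_{j,x}\ne0.\tag{6}$$

Take disjoint polydiscs $\|z-x\|_\infty\le\eta$ around the points of $\mathcal X$. At each boundary point, some $j$ has $|z_j-x_j|=\eta$. For small $\eta$, the leading term in (6) strictly dominates the remainder for that $j$. The straight-line homotopy from $\Psi=(\Psi_1,\dots,\Psi_d)$ to its leading terms therefore has no zero on the boundary. So $\Psi$ has Brouwer degree $\prod_jm_j(x)$ at $0$ on this polydisc.

By Sard's theorem, $\Psi$ has a regular value $\zeta$ arbitrarily close to $0$. Holomorphic maps preserve orientation at regular points. Thus $\Psi-\zeta$ has exactly $\prod_jm_j(x)$ zeros in the polydisc around $x$, all nonsingular. In total, it has at least $\sum_x\prod_jm_j(x)\ge N^dZ(q)$ nonsingular zeros.

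*Degrees.* For $i\ne j$,
$$\deg_{z_i}\Psi_j\le(r_i-1)K_{ij}=N(r_i-1)L_{ij}+O(1).$$
Comparing each term with the probability vector $q_j(\cdot\mid(y,0))$ gives $\sum_aq_j(a\mid(y,a))\le1+(r_j-1)L_{jj}$. Therefore
$$\deg_{z_j}\Psi_j\le N\big(1+(r_j-1)L_{jj}\big)+O(1).$$
Let $\Lambda=\operatorname{Diag}(r_i-1)$. Apply Bézout's theorem to $\Psi-\zeta$, divide by $N^d$, and let $N\to\infty$. This gives $Z(q)\le\operatorname{per}(I+\Lambda L)$. Finally, $I+C=I+L\Lambda$ is diagonally similar to $I+\Lambda L$, and diagonal similarity preserves the permanent.

**Item (ii).** The permanent of $I+C$ is the sum, over sets of vertex-disjoint cycles, of the product of their weights. Here loops count as cycles. It is therefore at most the exponential of the total weight of all cycles. A cycle of length $k$ contributes $k$ closed walks to $\operatorname{Tr}C^k$, so (1) gives $\operatorname{per}(I+C)\le e^{h(C)}$. It remains to prove the lower bound.

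*Centered distribution functions.* For $x\in\mathcal X$, define $b_j(\cdot\mid x):\mathbb Z\to\mathbb R$ by
$$b_j(m+1\mid x)-b_j(m\mid x)=q_j(m\bmod r_j\mid x),\qquad\sum_{m=0}^{r_j-1}b_j(m\mid x)=0.$$
This function is nondecreasing, and $b_j(m+r_j\mid x)=b_j(m\mid x)+1$.

Suppose $x,x'$ differ only in coordinate $i$, and let $e(m)=b_j(m\mid x)-b_j(m\mid x')$. Then $e$ has period $r_j$ and mean zero. Within a period, $|e(m)-e(m')|$ is the change in the probability of an event, so it is at most $L_{ij}$. Averaging over $m'$, and noting that the term $m'=m$ vanishes, gives
$$|e(m)|\le a_{ij},\qquad a_{ij}:=(1-1/r_j)L_{ij}=C_{ij}/r_j.\tag{7}$$

*A monotone map.* For $n\in\mathbb Z^d$, let $x(n)_i=n_i\bmod r_i$. Fix $u\in\mathbb R^d$ and define $T:\mathbb Z^d\to\mathbb Z^d$ by
$$T_j(n)=\max\Big\{m\in\mathbb Z:\ b_j(m\mid x(n))\le u_j+\sum_ia_{ij}n_i\Big\}.$$
Increasing $n_i$ by one raises the right side of this inequality by $a_{ij}$. By (7), it raises the left side by at most $a_{ij}$. Hence $T$ is order-preserving.

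Since $b_j(m\mid x)=m/r_j+O(1)$, we have $T_j(n)=\sum_iC_{ij}n_i+O(1)$, uniformly in $n$. Let $v=(I-C^\top)^{-1}\mathbf 1$, so that $v>0$ and $C^\top v=v-\mathbf 1$. For large $t$, the map $T$ sends the finite lattice $\{n\in\mathbb Z^d:|n_j|\le tv_j\text{ for all }j\}$ into itself. An order-preserving self-map of a finite lattice has a fixed point (Tarski, 1955). At a fixed point $n$, with $x=x(n)$,
$$b_j(n_j\mid x)\le u_j+\sum_ia_{ij}n_i<b_j(n_j+1\mid x)\qquad\text{for all }j.\tag{8}$$

*Covering.* Write $n_i=x_i+r_i\ell_i$ with $\ell\in\mathbb Z^d$, and let $B_{ij}=r_ia_{ij}=r_iC_{ij}/r_j$. Then (8) says that $u-(I-B^\top)\ell$ lies in the box
$$\mathcal B_x=\prod_j\Big[\,b_j(x_j\mid x)-\sum_ia_{ij}x_i,\ \ b_j(x_j+1\mid x)-\sum_ia_{ij}x_i\Big).$$
This box does not depend on $u$ and has volume $w_q(x)$. Since $u$ was arbitrary, the translates of $\bigcup_x\mathcal B_x$ by the lattice $(I-B^\top)\mathbb Z^d$ cover $\mathbb R^d$. The volume of the union is thus at least the covolume of the lattice. As $B$ is similar to $C$,
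$$Z(q)=\sum_x\operatorname{vol}(\mathcal B_x)\ge\det(I-B)=\det(I-C).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Write $C=C(q)$.

**Step 1: finite and Poisson nodes.** In this step we allow self-loops, so a Poisson mean $f_j(x)$ may also depend on $x_j$. Let $K$ be the set of Poisson nodes.

Replace each $j\in K$ by $m$ binary nodes, each with success probability $\min\{f_j(x)/m,1\}$. In every mechanism, read $x_j$ as the sum of these bits. Call the resulting finite system $q^{(m)}$.

Let $\pi(a)$ be the original node corresponding to a new node $a$. Put $m_j=m$ for $j\in K$ and $m_j=1$ otherwise. Then
$$C(q^{(m)})\le\tilde C,\qquad\tilde C_{ab}=C_{\pi(a)\pi(b)}/m_{\pi(b)}.$$
We have $\operatorname{Tr}\tilde C^k=\operatorname{Tr}C^k$ for all $k\ge1$, so $\tilde C$ and $C$ have the same nonzero eigenvalues. Theorem 2 and the monotonicity of $h$ give $|\log Z(q^{(m)})|\le h(C)$.

Group the bit configurations by their sums. Then $Z(q^{(m)})=\sum_xw^{(m)}(x)$, where $w^{(m)}$ is $w_q$ with each Poisson factor replaced by the corresponding binomial factor. Pointwise, $w^{(m)}\to w_q$. We now find a summable bound that does not depend on $m$.

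Let $v=(I-C)^{-1}\mathbf 1$, and choose $\alpha\in(0,1)$ with $Cv\le\alpha v$. The Lipschitz bounds give a constant $c$ such that
$$\sum_{j\in K}v_jf_j(x)\le c+\alpha\sum_{j\in K}v_jx_j.$$
For any $t\ge0$, a binomial variable of mean at most $f$ equals $y$ with probability at most $\exp(-ty+(e^t-1)f)$. Apply this with $t=\eta v_j$, where $\eta>0$ is small enough that $e^{\eta v_j}-1\le\eta v_j/\sqrt\alpha$ for all $j$. We obtain
$$w^{(m)}(x)\le e^{\eta c/\sqrt\alpha}\exp\Big(-\eta(1-\sqrt\alpha)\sum_{j\in K}v_jx_j\Big).$$
Dominated convergence gives $Z(q^{(m)})\to Z(q)$, and hence $|\log Z(q)|\le h(C)$.

**Step 2: real nodes.** Let $V$ be the set of real nodes and $F$ its complement. Define
$$C'=C_{FF}+C_{FV}(I-C_{VV})^{-1}C_{VF}.$$
Choose $v>0$ with $C^\top v<v$. The coordinates in $V$ give $(I-C_{VV}^\top)^{-1}C_{FV}^\top v_F\le v_V$. Those in $F$ then give $C'^\top v_F<v_F$. So $\rho(C')<1$, and the Schur determinant formula yields
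$$h(C)=h(C_{VV})+h(C').\tag{9}$$

Fix $x_F$ and $u\in\mathbb R^V$. The map $x_V\mapsto(f_j(x_{-j},u_j))_{j\in V}$ is a contraction in the norm $\max_j|x_j|/v_j$. Let $\xi(x_F,u)$ be its unique fixed point.

Suppose $x_F,x_F'$ differ only in coordinate $i$. The row vector $\omega=|\xi(x_F,u)-\xi(x_F',u)|/\operatorname{dist}(x_i,x_i')$ satisfies $\omega\le C_{iV}+\omega C_{VV}$. Hence $\omega\le C_{iV}(I-C_{VV})^{-1}$. Substituting $x_V=\xi(x_F,u)$ into the mechanisms of $F$ therefore produces a discrete system $q^u$, possibly with self-loops, with $C(q^u)\le C'$. Step 1 gives
$$|\log Z(q^u)|\le h(C')\qquad\text{for every }u.\tag{10}$$
If $F$ is empty, we read $Z(q^u)$ as $1$.

For $j\in V$, let $g_j(x)$ be the solution $u_j$ of $f_j(x_{-j},u_j)=x_j$. Then $q_j(x_j\mid x_{-j})=\nu_j(g_j(x))\,\partial_jg_j(x)$. For distinct $i,j\in V$, put $H_{ij}(x)=(\partial_if_j)(x_{-j},g_j(x))$, and put $H_{jj}=0$. Implicit differentiation gives $\partial_ig_j=-H_{ij}\,\partial_jg_j$ for $i\ne j$. So the Jacobian determinant of $x_V\mapsto g(x)$ is $\det(I-H)\prod_j\partial_jg_j$.

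Since $|H|\le C_{VV}$, we have $\rho(H)<1$ and $\det(I-H)>0$. Moreover,
$$|\log\det(I-H)|\le\sum_{k\ge1}\frac{|\operatorname{Tr}H^k|}{k}\le h(C_{VV}).\tag{11}$$
Thus $x_V\mapsto g(x)$ is a diffeomorphism with inverse $\xi(x_F,\cdot)$. Changing variables gives
$$Z(q)=\int\sum_{x_F}\frac{w_{q^u}(x_F)}{\det\big(I-H(x_F,\xi(x_F,u))\big)}\ \prod_{j\in V}\nu_j(u_j)\,du.$$
Combining (9), (10) and (11) gives $e^{-h(C)}\le Z(q)\le e^{h(C)}$. $\blacksquare$

### A.3 Proof of Theorem 3

**Item (i).** Take $f_j(x_{-j},u)=\sum_iC_{ij}x_i+u$ with standard Gaussian noise. The substitution $u=(I-C^\top)x$ gives $Z=1/\det(I-C)$. A proper penalty therefore satisfies $\Phi(C)\ge h(C)$ when $\rho(C)<1$.

If $\rho(C)\ge1$, monotonicity gives $\Phi(C)\ge\Phi(tC)\ge h(tC)$ for $0<t<1/\rho(C)$. Since $\rho(C)$ is an eigenvalue of $C$, the last quantity diverges as $t\uparrow1/\rho(C)$.

**Item (ii).** Code the values as $\sigma_j\in\{\pm1\}$. For a real matrix $W$ with $|W|=C$, let
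$$q_j(\sigma_j\mid\sigma_{-j})=\tfrac12\Big(1+\sigma_j\sum_iW_{ij}\sigma_i\Big).$$
These are probabilities by the column sum condition, and $C(q)=C$. With $\sigma$ uniformly distributed, expanding the product gives
$$Z(q)=\sum_{S\subseteq[d]}\ \sum_{\phi:S\to[d]}\Big(\prod_{j\in S}W_{\phi(j)j}\Big)\ \mathbb E\prod_{j\in S}\sigma_j\sigma_{\phi(j)}.$$
The expectation vanishes unless every element of $S$ has an odd number of preimages under $\phi$. That forces $\phi$ to be a permutation of $S$, in which case the expectation is one. Hence $Z(q)=\sum_S\operatorname{per}(W_{SS})=\operatorname{per}(I+W)$.

Take $W=C$ for the first claim. For the second, negate one edge of the cycle.

**Item (iii).** Let $C$ be a cycle of length $k$ with all weights equal to $t\in(0,1)$. By item (ii), some binary system with this influence matrix has $\log Z=\log(1+t^k)$. Meanwhile $\Phi(C)=kc_kt^k+O(t^{2k})$. Letting $t\to0$ shows that properness requires $kc_k\ge1$.

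For $k=2$, we have $\Phi(C\circ C)=O(t^4)$, which is less than $\log(1+t^2)$ for small $t$. $\blacksquare$

### A.4 Proof of Theorem 4

Theorem 1 and the monotonicity of $h$ give $|\log Z(q_\theta)|\le h(A(\theta))$. In particular, $P_{q_\theta}$ is well defined. By (2),
$$F_\mu(\theta)-\mu\,\mathrm{KL}(P\,\|\,P_{q_\theta})=h(A(\theta))-\mu\log Z(q_\theta),$$
which proves (4).

It follows that $F_\mu\ge0$, with equality exactly when $h(A(\theta))=0$ and $P_{q_\theta}=P$. The first condition says that $A(\theta)$ is a DAG. It implies $Z(q_\theta)=1$, so the second then says that $w_{q_\theta}=p$ almost everywhere. Equality holds at $\theta^*$.

Integrating out hidden variables does not change the mass $Z(q_\theta)$. So (2), and with it the whole argument, also holds for the marginals. $\blacksquare$

### A.5 Proof of Lemma 1

Let $C_{-j}$ be $C$ without row and column $j$. Let $t_j=\sum_{i\ne j}R_{ji}C_{ij}$, the total weight of walks that start at $j$ and end at their first return to $j$. The Schur formula gives
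$$\det(I-C)=(1-t_j)\det(I-C_{-j}).\tag{12}$$
Hence $t_j<1$ and $1/(1-t_j)\le e^{h(C)}$.

**Item (i).** Let $R^\circ_{ij}$ be the total weight of walks from $i$ to $j$ whose interior avoids both $i$ and $j$. The closed walks at $j$, including the empty one, have total weight $1/(1-t_j)$. Splitting a walk at its first visit to $j$ therefore gives $R_{ij}\le R^\circ_{ij}/(1-t_j)$.

A walk counted by $R_{ji}$, followed by one counted by $R^\circ_{ij}$, is a walk counted by $t_j$. The two pieces can be recovered by splitting at the last visit to $i$. Thus $R_{ji}R^\circ_{ij}\le t_j$, and
$$R_{ij}R_{ji}\le\frac{t_j}{1-t_j}\le e^{h(C)}-1.$$

**Item (ii).** The numbers $R_{ji}$ do not involve column $j$. Let $C(s)$ be $C$ with column $j$ replaced by $sb$, for $s\in[0,1]$. As in (12),
$$\det(I-C(s))=(1-st')\det(I-C_{-j})>0.$$
The spectral radius of $C(s)$ is an eigenvalue, is continuous in $s$, and is less than one at $s=0$. It therefore stays below one. Hence $h(C')=h(C_{-j})-\log(1-t')\le h(C)-\log(1-t')$. $\blacksquare$

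### A.6 Proof of Theorem 5

Put $B=Q_n(q^*)-\Delta_n$. Note that $J_n(q^*)=Q_n(q^*)$ and $\tau\le\gamma/(20k)$.

**Step 1: no system substantially outscores the truth.** We claim that, with probability at least $1-\delta/4$,
$$Q_n(q')+h(q')\ge B\quad\text{for every system }q'\text{ with in-degrees at most }k+1.\tag{13}$$
No lower bound on the conditional probabilities of $q'$ is imposed.

There are at most $d^{d(k+1)}$ choices of parent sets. Fix one. Partition the possible samples into classes according to the $d$ contingency tables of each node with its parents. There are at most $(n+1)^{dr^{k+2}}$ classes.

For a system $q'$ with these parent sets, the function
$$\mathcal L_{q'}=\prod_{t=1}^ne^{-h(q')}w_{q'}(x^{(t)})$$
is constant on each class. By Theorem 1, its sum over all samples is at most one. On a class $\mathcal T$, we thus have $\sup_{q'}\mathcal L_{q'}\le1/|\mathcal T|$. Summing over classes and parent sets gives
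$$\mathbb E\ \sup_{q'}\frac{\mathcal L_{q'}}{\prod_tp(x^{(t)})}\le d^{d(k+1)}(n+1)^{dr^{k+2}}\le\frac\delta4\,e^{n\Delta_n}.$$
Markov's inequality proves (13). Item (i) follows because $h\ge0$.

**Step 2: empirical mutual informations.** Hats denote empirical quantities. There are at most $d^{k+2}$ nonempty sets $T\subseteq[d]$ with $|T|\le k+2$. For each of them, the entropies satisfy
$$\hat H(X_T)-H(X_T)=(\hat{\mathbb E}-\mathbb E)[-\log P_T(X_T)]-\mathrm{KL}(\hat P_T\,\|\,P_T).$$
By the method of types (Cover and Thomas, 2006, Chapter 11), the divergence exceeds $\Delta_n$ with probability at most $(n+1)^{r^{k+2}}e^{-n\Delta_n}$.

Factoring $P_T$ in a topological order of $G^*$ shows that $P_T\ge\beta^{|T|}$. Hence $0\le-\log P_T\le3k/\beta$. By Hoeffding's inequality, the first term exceeds $(3k/\beta)\sqrt{\Delta_n/2}$ in absolute value with probability at most $2e^{-n\Delta_n}$.

By a union bound, outside an event of probability $3\delta/4$, every entropy error is at most
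$$\frac{\tau^3}{4}+\frac{3k\tau}{\beta}\sqrt{\frac\tau8}\le\frac\gamma{40}.$$
A conditional mutual information is a signed sum of four entropies. Therefore
$$|\hat I(X_i;X_j\mid X_S)-I(X_i;X_j\mid X_S)|\le\gamma/10\qquad\text{whenever }|S|\le k.\tag{14}$$
From now on, assume (13) and (14).

**Step 3: an approximate Markov property.** Let $q$ satisfy the first hypothesis of item (ii), and put $\epsilon=\tau^3/2$. Then $Q_n(q)+2h(q)\le B+\epsilon$. Together with (13), this gives $h(q)\le\epsilon$. Lemma 1(i), applied to $C=C(q)$, yields
$$R_{ij}R_{ji}\le e^\epsilon-1\le\tau^3\qquad\text{for all }i\ne j.\tag{15}$$
In particular, $G_\tau=G_\tau(q)$ has no directed cycle of length two or three.

Let $S_j$ be the parent set of $j$ in $G_\tau$. We claim that
$$i\notin S_j\cup\{j\}\ \text{ and }\ R_{ji}\le\tau\quad\Longrightarrow\quad I(X_i;X_j\mid X_{S_j})<\gamma.\tag{16}$$
To prove this, form $q'$ by replacing $q_j$ with the empirical conditional law of $X_j$ given $(X_{S_j},X_i)$. Define it arbitrarily on unobserved configurations of these variables. The in-degrees of $q'$ are at most $k+1$.

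*Change in the score.* Fixing the parents of $j$ outside $S_j$ at arbitrary values changes each probability under $q_j$ by at most $k\tau$. It thus changes each log-probability by at most $k\tau/\beta$. The resulting mechanism depends only on $x_{S_j}$, so its empirical loss is at least $\hat H(X_j\mid X_{S_j})$. Hence
$$Q_n(q')\le Q_n(q)-\hat I(X_i;X_j\mid X_{S_j})+k\tau/\beta.$$

*Change in the penalty.* The new column $j$ is supported on $S_j\cup\{i\}$ and has entries at most $r-1$. For $l\in S_j$ we have $R_{lj}\ge C_{lj}>\tau$, so (15) gives $R_{jl}\le\tau^2$. In Lemma 1(ii), therefore,
$$t'\le(r-1)(k\tau^2+\tau)\le2(r-1)\tau\le\tfrac12,$$
and $h(q')\le h(q)+4(r-1)\tau$.

Now apply (13) to $q'$. Using $r\le1/\beta$ and $\epsilon\le4\tau$, we obtain
$$\hat I(X_i;X_j\mid X_{S_j})\le\epsilon+\frac{k\tau}\beta+4(r-1)\tau\le\frac{(k+4)\tau}{\beta}\le\frac\gamma2.$$
With (14), this proves (16).

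**Step 4: the skeleton.** Let $i,j$ be nonadjacent in $G_\tau$. By (15), one of $R_{ij},R_{ji}$ is at most $\tau$. Then (16) gives
$$I(X_i;X_j\mid X_S)<\gamma\qquad\text{for }S=S_i\text{ or }S=S_j.\tag{17}$$
By Assumption 1, $i$ and $j$ are nonadjacent in $G^*$. This is the first claim of item (ii).

Suppose from now on that $|G_\tau|\le|G^*|$. The two graphs then have the same skeleton.

**Step 5: unshielded triples.** Let $i,j$ be nonadjacent with a common neighbor $c$. Up to exchanging $i$ and $j$, there are three cases in $G_\tau$.

- If $i\to c\leftarrow j$, then $c\notin S_i\cup S_j$. By (17) and Assumption 1, $c$ is a collider between $i$ and $j$ in $G^*$.
- If $i\leftarrow c\to j$, then $c\in S_i\cap S_j$. By (17) and Assumption 1, $c$ is not such a collider in $G^*$.
- If $i\to c\to j$, then $R_{ij}>\tau^2$, so $R_{ji}\le\tau$ by (15). Now (16) applies with $c\in S_j$. Again $c$ is not such a collider in $G^*$.

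So the two graphs have the same unshielded colliders.

**Step 6: acyclicity.** Suppose $G_\tau$ has a directed cycle, and take a shortest one. It has length at least four. It has no chord, since a chord in either direction would create a shorter directed cycle.

The same undirected cycle lies in the DAG $G^*$, where it must contain a collider. That collider is unshielded, so it is also a collider in $G_\tau$. This is impossible on a directed cycle in a graph without two-cycles.

Thus $G_\tau$ is a DAG. Two DAGs with the same skeleton and the same unshielded colliders are Markov equivalent (Verma and Pearl, 1990). $\blacksquare$

### A.7 Proof of Corollary 1

**Item (i).** By Theorem 5(i), $q^*$ is among the candidates. So $|G_\tau(\hat q)|\le|G(\hat q)|\le|G^*|$. Also $J_n(\hat q)\le J_n(q^*)+\Delta_n\le J_n(q^*)+\tau^3/4$. Theorem 5(ii) shows that $G_\tau(\hat q)$ is a DAG Markov equivalent to $G^*$. It therefore has $|G^*|$ edges, which forces $G(\hat q)=G_\tau(\hat q)$.

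**Item (ii).** Let $\operatorname{pen}(q)=\sum_{i,j}\min\{C_{ij}(q)/\tau,1\}$, so that $|G_\tau(q)|\le\operatorname{pen}(q)\le|G(q)|$. Comparing $\hat q$ with $q^*$ gives
$$J_n(\hat q)+\kappa\,|G_\tau(\hat q)|\le J_n(q^*)+\kappa\,|G^*|.$$
Since $|G^*|\le dk$, we have $J_n(\hat q)\le J_n(q^*)+\tau^3/4$. By Theorem 5(i), we also have $|G_\tau(\hat q)|\le|G^*|+\Delta_n/\kappa<|G^*|+1$. Both hypotheses of Theorem 5(ii) hold. $\blacksquare$
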